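\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{plain}\newtheorem{thm}[defn]{Theorem}\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark}\newtheorem{rmk}[defn]{Remark}\newtheorem{ex}[defn]{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\fstar}{f^{\ast}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title{\textbf{No robust objective can match robust gradients\\under heavy tails}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some learning algorithms for heavy-tailed data minimize a robust estimate of the risk. Others estimate gradients or differences of losses, and never form an objective. We prove that the second approach is statistically stronger, whatever risk estimate the first one uses. Consider bounded regression with finite-variance noise, and any rule that scores each predictor from the data without reference to its competitors. When choosing between two predictors at confidence $1-e^{-k}$, with $k \gtrsim \log^{2} n$, the best such rule has excess risk $(k/n)^{2/3}$, up to an explicit logarithmic factor. A single soft-truncated gradient achieves $k/n$. The same gap appears at constant confidence for large finite models, and with $p$ moments the exponent becomes $(2p-2)/(2p-1)$. Our upper and lower bounds match up to constants. For smooth, strongly convex losses in the plane, we also prove a gap between polynomial and logarithmic dependence on the confidence level.
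\end{abstract}

\section{Introduction}\label{sec:intro}

A learner who wants small risk $R(f) = \E\,\ell(f;z)$ traditionally proceeds in two stages: estimate the risk of each candidate from a sample $z_{1},\ldots,z_{n}$, then return the candidate with the smallest estimate. If the estimate is the sample mean, this is empirical risk minimization (ERM). Under heavy tails the sample mean is unreliable, and two repairs have been developed. One keeps both stages and substitutes a \emph{robust objective} $\Rhat(f)$ for the empirical risk. The other applies a robust mean estimator to the \emph{gradient} of the loss, or to the difference between the losses of two candidates.

\citet{holland2018} argues for the second repair on computational grounds, and regards the statistical guarantees of the two as comparable. This leaves a basic question open. Could a sufficiently good risk estimate do everything that robust gradients do? We show that it could not, even with unlimited computation, and we determine how much is lost.

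\paragraph{Review of related work}

The reference point for robust objectives is \citet{brownlees2015}, who minimize the M-estimator of \citet{catoni2012} applied to the losses, and obtain excess risk of order $n^{-1/2}$. Median-of-means minimization is studied by \citet{lecue2020mom}. \citet{mathieu2021} obtain faster rates for a robust objective, and use a second stage to improve them further. The closest work to ours is \citet{fan2024}. For regression with neural networks and noise with $p$ moments, they find that the Huber loss is governed by the exponent $1-1/(2p-1)$, and prove a matching lower bound for that loss. \citet{han2019} give lower bounds for least squares. These negative results concern particular objectives, and leave room for a better one.

On the other side are robust gradient methods \citep{holland2018,prasad2020,zhang2026}, and procedures built from pairwise comparisons: the testing approach of Le Cam and Birg\'e \citep{birge2006}, min-max truncation \citep{audibert2011}, tournaments \citep{lugosi2020}, and min-max median-of-means \citep{lecue2020}. These attain fast rates with high confidence. The nonlinearity of robust mean estimators is a familiar obstacle to proving the same for objectives. To our knowledge, it has not been shown that the obstacle is insurmountable.

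Two other lines of work are relevant. \citet{boudou2025,boudou2026} show that robustly aggregated gradients can lose the co-coercivity enjoyed by gradients of smooth convex functions. \citet{iverson2026} prove that accurate Gaussian mean estimators are sensitive to changes in a few observations, by making such changes indistinguishable from a global shift. Our construction uses a similar exchange between a small global shift and a few large changes. We combine it with the idea of a Condorcet cycle from voting theory.

\paragraph{Our contributions}

We allow an objective to be \emph{any} function of the predictor and the sample.
\begin{itemize}
\item We determine, up to constants, the best excess risk that objectives can guarantee in bounded regression with $p \geq 2$ noise moments, both at high confidence and for large models (Theorem~\ref{thm:main}). For every $p$, its exponent is strictly worse than that of robust gradients.
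\item We find that least squares on truncated responses is optimal among all objectives. Thus the exponent known for the Huber loss is a limit of the whole approach, and non-convex risk estimates cannot improve on it.
\item For smooth, strongly convex losses in two dimensions, we show that no objective has error controlled by the gradient variance at the optimum with logarithmic dependence on the confidence. Robust gradient descent does (Theorem~\ref{thm:plane}).
\end{itemize}
The new content is in the lower bounds. The upper bounds use standard arguments, which we include for completeness.

\paragraph{Content overview}

Section~\ref{sec:overview} describes the two approaches and the mechanism that separates them. Section~\ref{sec:theory} contains the formal results, and section~\ref{sec:conclusion} lists what remains open. The proofs are in Appendix~\ref{sec:appendix}.

\section{Overview of the two approaches}\label{sec:overview}

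Let $z=(x,y)$ with $y = \fstar(x)+\eta$, and use the squared loss, so that $R(f)-R(\fstar) = \|f-\fstar\|^{2}$ in the $L_{2}$ norm of the input distribution. The learner selects a predictor from a finite model $\FF$ that contains $\fstar$.

\paragraph{Learning with an objective}
An objective gives a score $\Rhat(f)$ to every predictor $f$, and the learner returns a minimizer over $\FF$. The score may use $f$ and the whole sample in any way. The one restriction is that it does not depend on which other predictors belong to $\FF$. Some such restriction is necessary, because every estimator $\widehat{f}$ minimizes $f \mapsto \|f-\widehat{f}\|$.

\paragraph{Learning with gradients}
Given two predictors $f$ and $g$, the derivative of the loss along $f + w(g-f)$ at $w=1/2$ is
\[
G_{f,g}(z) = (g(x)-f(x))\,(f(x)+g(x)-2y),
\]
and its mean is $R(g)-R(f)$. We estimate this mean by the sub-routine of \citet{holland2018}, with a fixed scale. Let $\psi$ be the truncation function of \citet{catoni2017}, equal to $u-u^{3}/6$ for $|u| \leq \sqrt{2}$ and continued as a constant on either side. With $\epsilon \sim N(0,1)$, set
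\begin{equation}\label{eqn:D}
D(f,g) = \frac{16}{n}\sum_{i=1}^{n} \E_{\epsilon}\, \psi\left(\frac{(1+\epsilon)\,G_{f,g}(z_{i})}{16}\right).
\end{equation}
This statistic also makes no reference to the rest of the model. For two predictors its sign decides between them. For more, Algorithm~\ref{algo} combines the signs by the usual rule of \citet{birge2006}.

\begin{algorithm}
\caption{Selection by robust gradients}\label{algo}
\begin{algorithmic}
\State \textbf{inputs:} model $\FF$, sample $z_{1},\ldots,z_{n}$
\For{$f \in \FF$}
\State $\rad(f) = \max\{\|f-g\| : g \in \FF,\ D(f,g) \leq 0\}$
\EndFor
\State \textbf{return:} $\widehat{f} \in \argmin_{f \in \FF} \rad(f)$
\end{algorithmic}
\end{algorithm}

\paragraph{Why scoring loses information}
Suppose a rival differs from $\fstar$ by $\pm 1/m$ everywhere, and that all the evidence in favor of $\fstar$ comes from rare, large responses. At each of these, the rival sits one step of size $1/m$ further from the response. Suppose also that the values of $\fstar$ at these points are uniform over $m$ levels.

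Move all of these values by one step, and send the few that fall off one end to the other end. The result is again uniform. A rival that happens to make those few long jumps, \emph{viewed alone}, therefore looks just like $\fstar$. Repeating the move $m$ times returns to the starting point, so no score can increase at every repetition. In contrast, the statistic (\ref{eqn:D}) sees the displacements themselves. It counts the many short steps in full, and truncates the few long jumps.

\section{Theoretical analysis}\label{sec:theory}

\paragraph{Sketch of the argument}
There are three steps.
\begin{enumerate}
\item Bound the risk of Algorithm~\ref{algo}, and of one simple objective.
\item Turn the cycle described above into a lower bound for all objectives at high confidence.
\item Use many rivals and concentration of measure to obtain the same bound at constant confidence.
\end{enumerate}
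We then use a continuous cycle to treat smooth convex problems.

\paragraph{Notation}
Fix $p \geq 2$. Constants $c,C>0$ depend at most on $p$, and $[m]=\{1,\ldots,m\}$. For $0<k\leq n$, write
\[
\nu = \frac{2p-2}{2p-1}, \qquad \Psi_{n}(k) = \left(\frac{k}{n\log(en/k)}\right)^{\nu}.
\]
Under finite variance, $p=2$ and $\nu=2/3$.

\paragraph{Assumptions with examples}
A \emph{predictor} is a measurable function $f:[0,1]\to[-1,1]$. The sample is i.i.d., and we assume the following.
\begin{itemize}
\item[A0.] The input $x$ is uniform on $[0,1]$.
\item[A1.] $y=\fstar(x)+\eta$ for a predictor $\fstar$, with $\E[\eta \mid x]=0$ and $\E[|\eta|^{p} \mid x]\leq 1$.
\item[A2.] The model $\FF$ contains $\fstar$ and consists of at most $M$ predictors.
\end{itemize}

\begin{defn}\label{defn:obj}
An \emph{objective} assigns to each predictor $f$ a real-valued measurable function $\Rhat(f)$ of the sample and an independent random seed. Let $\EE(n,M,\delta)$ be the infimum of all $\varepsilon$ for which some objective has the following property. For every distribution and model satisfying A0--A2, with probability at least $1-\delta$, every minimizer of $\Rhat$ over $\FF$ has excess risk at most $\varepsilon$.
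\end{defn}

The objective may be tuned to $n$, $M$, $\delta$ and $p$. Ties play no essential role: our lower bounds involve finitely many predictors, and any ranking of these is induced by an objective without ties.

\begin{ex}[Functions of losses or residuals]
Definition~\ref{defn:obj} covers Catoni's estimator, median-of-means and trimmed means of the losses. It covers Huber, absolute and redescending losses, with any scale computed from $f$ and the sample. It also covers rank-based criteria, variance penalization and distributionally robust risks.
\end{ex}

\begin{ex}[Penalties and preprocessing]
One may add any penalty depending on $f$. One may also filter or reweight the sample, separately for each $f$ if desired. Min-max procedures are not covered, nor are procedures that center the losses at a pilot estimate chosen from $\FF$.
\end{ex}

\paragraph{Analysis of regression with discussion}

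We start with the benchmark that objectives are asked to meet.

\begin{lem}[Robust gradients]\label{lem:grad}
Under A0--A2, for every $\delta\in(0,1)$, the output of Algorithm~\ref{algo} has excess risk at most $32\log(M/\delta)/n$ with probability at least $1-\delta$.
\end{lem}

A very simple objective gives the next bound. Its two terms are the bias from truncation and the cost of a few large observations.

\begin{lem}[Truncated least squares]\label{lem:trunc}
Let $\tau \geq 1$, and let $\widetilde{y}_{i}$ be $y_{i}$ clipped to $[-\tau-1,\tau+1]$. Under A0--A2, with probability at least $1-\delta$, every minimizer of $n^{-1}\sum_{i}(f(x_{i})-\widetilde{y}_{i})^{2}$ over $\FF$ has excess risk at most
\[
\max\left\{16\,\tau^{2-2p},\ \frac{80\,\tau\log(M/\delta)}{n\log(1+5\tau/8)}\right\}.
\]
\end{lem}

The central lemma says that no objective escapes this trade-off. Here $m$ is the length of the cycle, and $J$ is the number of long jumps that a rival may make on the sample.

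\begin{lem}[Lower bounds for all objectives]\label{lem:hard}
Let $m\geq 4^{p-1}$ be an even integer and let $1\leq J\leq n/4$ be an integer. Put
\[
h=m^{-p/(p-1)},\qquad q=\frac{h}{m}=m^{-2/\nu},\qquad \gamma=\left(\frac{J}{2e^{2}mn}\right)^{J}.
\]
\begin{enumerate}
\item If $(enq/J)^{J}\leq 1/(2m)$, then $\EE(n,2,\delta)\geq 1/(2m^{2})$ for all $\delta\leq\gamma/(3m)$.
\item If $J\geq 20(nq+\sqrt{nh})$, then $\EE(n,M,1/10)\geq 1/(2m^{2})$ for all $M\geq 1+50/\gamma$.
\end{enumerate}
\end{lem}

Optimizing the parameters gives our main result.

\begin{thm}[Exact rate of robust objectives]\label{thm:main}
There are constants $c,C>0$ such that the following hold for all $n\geq C$.
\begin{enumerate}
\item (Two predictors, high confidence.) If $C\log^{2}n\leq k\leq n$, then
\[
c\,\Psi_{n}(k)\leq \EE(n,2,e^{-k})\leq C\,\Psi_{n}(k).
\]
\item (Many predictors, constant confidence.) If $n^{1/3}\leq k\leq n$, then
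\[
c\,\Psi_{n}(k)\leq \EE(n,\lceil e^{k}\rceil,1/10)\leq C\,\Psi_{n}(k).
\]
\end{enumerate}
In both cases, Algorithm~\ref{algo} guarantees excess risk $64k/n$ at the same confidence.
\end{thm}

\begin{rmk}[Sample complexity]
Take $p=2$ and ignore logarithms. In the ranges above, the best objective needs $k/\varepsilon^{3/2}$ observations to reach excess risk $\varepsilon$, while robust gradients need $k/\varepsilon$. The second statement also gives a lower bound on the expected risk of any strict ranking, so the gap is not confined to rare events.
\end{rmk}

\begin{rmk}[Smaller values of $k$]
Lemma~\ref{lem:hard} also separates the two approaches outside these ranges, although we do not have matching bounds there. Fix $J$, and let $m$ be the smallest even integer above $(6n)^{1/(2/\nu-1/J)}$. For large $n$, the first part gives
\[
\EE(n,2,n^{-3J})\geq c\,n^{-\nu/(1-\nu/(2J))}.
\]
With $p=J=2$, this is $c\,n^{-4/5}$ at confidence $1-n^{-6}$, compared with $O(\log n/n)$ for Algorithm~\ref{algo}.
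\end{rmk}

\begin{rmk}[What the hard problems use]
The input distribution is known, the predictors are bounded, and the model is well specified. The difficulty comes from noise whose skewness depends on $x$. We make no claim for symmetric noise, or for noise independent of $x$.
\end{rmk}

\paragraph{Analysis of smooth convex problems}

The models above are finite. We now turn to smooth, strongly convex losses, the setting for which robust gradient descent was designed. Consider losses on $\RR^{2}$ of the form
\begin{equation}\label{eqn:smooth}
\ell(w;z)=\|w\|^{2}/2+\phi(w;z),\qquad \nabla\phi(\cdot\,;z)\text{ is $1/4$-Lipschitz}.
\end{equation}
A linear penalty takes the place of the model. For $b\in\RR^{2}$, write
\[
w^{\ast}_{b}=\argmin_{w}\,\{R(w)-\langle b,w\rangle\},\qquad \sigma_{b}^{2}=\E\|\nabla\ell(w^{\ast}_{b};z)-b\|^{2}.
\]
Thus $\sigma_{b}^{2}$ is the gradient variance at the optimum. An objective is now any data-dependent, possibly randomized function $\Rhat:\RR^{2}\to\RR$ that does not depend on $b$. We assume that $\Rhat(w)-\langle b,w\rangle$ has a minimizer $\widehat{w}_{b}$, selected measurably.

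\begin{thm}[Separation in the plane]\label{thm:plane}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item For each $n\geq2$ there is a loss of the form (\ref{eqn:smooth}) with this property. For every objective and every $\delta\leq cn^{-4}$, there are a distribution and a vector $b$ with $0<\sigma_{b}<\infty$ and
\[
\PP\left\{\|\widehat{w}_{b}-w^{\ast}_{b}\|^{2}\geq \frac{c\,\sigma_{b}^{2}}{n^{6}\delta}\right\}\geq\delta.
\]
\item Let $\widehat{g}(w)$ be the coordinate-wise median-of-means of the gradients $\nabla\ell(w;z_{i})$, using $\lceil 8\log(2/\delta)\rceil\leq n$ fixed blocks. Let $w_{(t+1)}=w_{(t)}-(\widehat{g}(w_{(t)})-b)$. For every loss of the form (\ref{eqn:smooth}), every distribution and every $b$ with $\sigma_{b}<\infty$, with probability at least $1-\delta$,
\[
\|w_{(t)}-w^{\ast}_{b}\|\leq 2^{-t}\|w_{(0)}-w^{\ast}_{b}\|+C\sigma_{b}\sqrt{\frac{\log(2/\delta)}{n}}\qquad\text{for all }t.
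\]
\end{enumerate}
\end{thm}

\begin{rmk}[Robust gradient fields have no potential]
Neither $\Rhat$ nor $\widehat{g}$ depends on $b$. The advantage of $\widehat{g}$ is that it need not be the gradient of any function. If $\Rhat(w)$ is a translation-equivariant estimate applied to the losses at $w$, as in \citet{brownlees2015}, then the penalty can be absorbed into the loss, and the lower bound applies to unpenalized minimization. This does not conflict with guarantees stated in terms of the largest variance over all $w$. It shows that, for objectives, that variance cannot be replaced by the variance at the optimum. We have not optimized the factor $n^{6}$.
\end{rmk}

\section{Conclusion}\label{sec:conclusion}

Under heavy tails, estimating the risk and then minimizing it is a suboptimal way to learn, regardless of how the risk is estimated. An objective must rank all predictors consistently, whereas optimal pairwise decisions can form cycles. In bounded regression we have found the exact cost of this consistency, and shown that a convex objective is as good as any other.

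Two questions remain. Our bounds do not determine $\EE(n,M,\delta)$ when both $M$ and $1/\delta$ are moderate. It would also be useful to know how many rounds of minimization are needed when each objective may depend on the previous minimizer.

\appendix

\section{Technical appendix}\label{sec:appendix}

\subsection{Preliminaries}

The function $\psi$ is odd and satisfies $\exp(-\psi(u))\leq 1-u+u^{2}/2$ for all $u$ \citep{catoni2017}.

We use two inequalities from \citet{boucheron2013}. The first is a consequence of Bennett's inequality. If $X_{1},\ldots,X_{n}$ are independent and centered, with $X_{i}\leq B$ and $\sum_{i}\E X_{i}^{2}\leq v$, then for $t>0$,
\begin{equation}\label{eqn:bennett}
\PP\Big\{\sum_{i}X_{i}\geq t\Big\}\leq\exp\left(-\frac{t}{2B}\log\left(1+\frac{Bt}{v}\right)\right).
\end{equation}
The second is the Efron--Stein inequality. Let $d$ be the Hamming distance, let $A\subseteq[m]^{I}$ contain at least half of all points, and let $\mathbf{a}$ be uniform on $[m]^{I}$. Changing one coordinate changes $d(\mathbf{a},A)$ by at most one, so its variance is at most $|I|/2$. Since it vanishes with probability at least $1/2$, its variance is at least half its squared mean. Hence
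\begin{equation}\label{eqn:blowup}
\E\,d(\mathbf{a},A)\leq\sqrt{|I|}.
\end{equation}

Finally, let $\delta\leq1/2$. For real data with variance $\sigma^{2}$, the median-of-means with $\lceil8\log(1/\delta)\rceil\leq n$ equal blocks has error at most $C\sigma\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$ \citep{lugosi2019}.

\subsection{Proofs of results in the main text}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Fix $g\in\FF$, and write $\Delta=g-\fstar$ and $\rho=\|\Delta\|^{2}$. Then $G=G_{\fstar,g}=\Delta^{2}-2\Delta\eta$. Since $|\Delta|\leq2$ and $\E[\eta^{2}\mid x]\leq1$, we have $\E G=\rho$ and $\E G^{2}\leq8\rho$. By Jensen's inequality and $\E(1+\epsilon)^{2}=2$,
\[
\E\exp\left(-\E_{\epsilon}\psi\left(\frac{(1+\epsilon)G}{16}\right)\right)\leq1-\frac{\rho}{16}+\frac{8\rho}{256}=1-\frac{\rho}{32}.
\]
Markov's inequality gives $\PP\{D(\fstar,g)\leq0\}\leq e^{-n\rho/32}$.

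Put $\varepsilon=32\log(M/\delta)/n$. With probability at least $1-\delta$, every $g\in\FF$ with $\|g-\fstar\|^{2}>\varepsilon$ has $D(\fstar,g)>0$. Then $\rad(\fstar)^{2}\leq\varepsilon$. Each such $g$ also has $D(g,\fstar)=-D(\fstar,g)<0$, so $\rad(g)^{2}>\varepsilon$ and $g$ is not returned.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $\widetilde{\eta}=\widetilde{y}-\fstar(x)$. Then $|\widetilde{\eta}|\leq\min\{|\eta|,\tau+2\}$ and $|\eta-\widetilde{\eta}|\leq(|\eta|-\tau)_{+}\leq|\eta|^{p}\tau^{1-p}$. In particular, $|\E[\widetilde{\eta}\mid x]|\leq\tau^{1-p}$.

Fix $f\in\FF$, write $\Delta=f-\fstar$, and suppose that $\rho=\|\Delta\|^{2}$ exceeds the stated bound. If $f$ is a minimizer, then $\sum_{i}X_{i}\geq0$, where $X_{i}=2\Delta(x_{i})\widetilde{\eta}_{i}-\Delta(x_{i})^{2}$. We have
\[
\E X_{i}\leq2\sqrt{\rho}\,\tau^{1-p}-\rho\leq-\rho/2,\qquad \E X_{i}^{2}\leq16\rho,\qquad X_{i}\leq4(\tau+2)\leq12\tau.
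\]
Since $\rho\leq4$, also $|\E X_{i}|\leq8$, so $X_{i}-\E X_{i}\leq20\tau$. By (\ref{eqn:bennett}),
\[
\PP\Big\{\sum_{i}X_{i}\geq0\Big\}\leq\exp\left(-\frac{n\rho}{80\tau}\log(1+5\tau/8)\right)\leq\frac{\delta}{M}.
\]
A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Fix an objective. We draw the distribution and the model at random, and bound the average probability of failure from below.

\smallskip\noindent\emph{Step 1: a random distribution.}
Divide $[0,1]$ into $N$ equal cells. Give each cell an independent label $(a,o)$, uniform on $[m]\times\{-1,1\}$. With $c_{a}=(a-1/2)/m$, define on this cell
\[
f=c_{a}+\frac{o}{2m},\qquad g=c_{a}-\frac{o}{2m}.
\]
Both functions take values in $\{0,1/m,\ldots,1\}$, and $f$ takes each of these values with probability at least $1/(2m)$.

Put $\theta=m^{1/(p-1)}/2\geq2$, so that $h=(2\theta)^{-p}$ and $h\theta=1/(2m)$. For $x$ in a cell with label $(a,o)$, let
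\[
y=\begin{cases} o\theta & \text{with probability } h \quad\text{(a \emph{large} response)},\\ c_{a}/(1-h) & \text{otherwise}\quad\text{(a \emph{small} response)}.\end{cases}
\]
Then $\E[y\mid x]=f(x)$. The noise has magnitude at most $\theta+1\leq3\theta/2$ at a large response. As it has mean zero, its magnitude at a small response is at most $\frac{h}{1-h}\cdot\frac{3\theta}{2}\leq\frac{3}{2m}\leq\frac38$. Therefore $\E[|\eta|^{p}\mid x]\leq(3/4)^{p}+(3/8)^{p}<1$, and A1 holds with $\fstar=f$. Small responses lie in $(0,2)$, so the value of a response reveals its kind.

\smallskip\noindent\emph{Step 2: a random rival.}
Obtain $g'$ from $g$ as follows. Independently on each cell, with probability $J/n$, \emph{redraw} the value: replace it by an independent copy of $c_{a}+o/(2m)$, using a fresh label. On every cell that is not redrawn, $|g'-f|=1/m$.

\smallskip\noindent\emph{Step 3: symmetry.}
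In Steps 3--6 we condition on the event that $x_{1},\ldots,x_{n}$ fall in distinct cells. Let $I$ be the set of indices with large responses, so that $|I|\sim\mathrm{Bin}(n,h)$. Given the sample and the seed, the labels of the cells are independent, with the following laws.
\begin{itemize}
\item On an unsampled cell, the label is uniform.
\item On a cell with a small response, $a$ is determined and $o$ is uniform.
\item On the cell of $x_{i}$ with $i\in I$, the sign $o_{i}$ is determined and $a_{i}$ is uniform.
\end{itemize}
Let $U$ be the restriction of $f$ to the cells of the first two kinds. Let $V$ be the function on these same cells that equals $g'$ on unsampled cells and $g$ on cells with a small response. Let $\mathbf{a}=(a_{i})_{i\in I}$.

Reversing $o$ interchanges $f$ and $g$. On a redrawn unsampled cell, $f$ and $g'$ are i.i.d. It follows that, given the sample and the seed,
\begin{equation}\label{eqn:sym}
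(U,V)\text{ has the same law as }(V,U),\text{ and }\mathbf{a}\text{ is uniform on }[m]^{I}\text{ and independent of }(U,V).
\end{equation}

For $\mathbf{b}\in[m]^{I}$, let $[U,\mathbf{b}]$ be the predictor that extends $U$ by the value $c_{b_{i}}+o_{i}/(2m)$ on the cell of $x_{i}$, for each $i\in I$. Define $[V,\mathbf{b}]$ in the same way. Thus $f=[U,\mathbf{a}]$.

Let $S:[m]^{I}\to[m]^{I}$ subtract $o_{i}$ from the $i$th coordinate modulo $m$. It is a bijection, and $S^{m}$ is the identity. Whenever $a_{i}-o_{i}\in[m]$, we have
\[
c_{a_{i}-o_{i}}+\frac{o_{i}}{2m}=c_{a_{i}}-\frac{o_{i}}{2m}.
\]
So $[V,S\mathbf{a}]$ agrees with $g$ on all sampled cells, except those with a large response and label $(1,1)$ or $(m,-1)$. The number $K$ of these exceptions has law $\mathrm{Bin}(n,q)$.

\smallskip\noindent\emph{Step 4: the rival can hit a nearby target.}
Condition on everything except the redrawing of the sampled cells. This fixes $U$, $V$, $\mathbf{a}$ and $K$. Let $\mathbf{b}$ be any vector with $K+d(\mathbf{b},S\mathbf{a})\leq J$.

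The predictor $[V,\mathbf{b}]$ equals $g'$ on all unsampled cells, and differs from $g$ on at most $J$ sampled cells. It therefore equals $g'$ if those cells are redrawn with the right values and no other sampled cell is redrawn. Hence the conditional probability that $g'=[V,\mathbf{b}]$ is at least
\begin{equation}\label{eqn:hit}
\left(\frac{J}{2mn}\right)^{J}\left(1-\frac{J}{n}\right)^{n}\geq\left(\frac{J}{2mn}\right)^{J}e^{-2J}=\gamma.
\end{equation}

\smallskip\noindent\emph{Step 5: one rival.}
For $t=0,\ldots,m$, let $f_{t}=[U,S^{t}\mathbf{a}]$ if $t$ is even, and $f_{t}=[V,S^{t}\mathbf{a}]$ if $t$ is odd. Since $m$ is even, $f_{m}=f_{0}=f$. So there is always some $t<m$ with $\Rhat(f_{t+1})\leq\Rhat(f_{t})$. By (\ref{eqn:sym}), given the sample and the seed, all pairs $(f_{t},f_{t+1})$ have the same law. Therefore
\[
\PP\{\Rhat([V,S\mathbf{a}])\leq\Rhat(f)\}\geq 1/m.
\]
Under the hypothesis of the first part, $\PP\{K>J\}\leq\binom{n}{J}q^{J}\leq(enq/J)^{J}\leq1/(2m)$. Applying (\ref{eqn:hit}) with $\mathbf{b}=S\mathbf{a}$ gives
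\begin{equation}\label{eqn:one}
\PP\{\Rhat(g')\leq\Rhat(f)\}\geq\frac{\gamma}{2m}.
\end{equation}

\smallskip\noindent\emph{Step 6: many rivals.}
Given the sample and the seed, let $\med(U)$ be the lower median of the values $\Rhat([U,\mathbf{b}])$, $\mathbf{b}\in[m]^{I}$. Define $\med(V)$ likewise. By (\ref{eqn:sym}), $\med(V)\leq\med(U)$ has probability at least $1/2$. Conditionally on $(U,V)$ as well, $\med(U)\leq\Rhat(f)$ has probability at least $1/2$. Thus $\PP\{\med(V)\leq\Rhat(f)\}\geq1/4$.

The set $A=\{\mathbf{b}:\Rhat([V,\mathbf{b}])\leq\med(V)\}$ contains at least half of $[m]^{I}$. Given the sample, the seed and $V$, the vector $S\mathbf{a}$ is uniform. By (\ref{eqn:blowup}) and the hypothesis of the second part,
\[
\E[K+d(S\mathbf{a},A)]\leq nq+\sqrt{nh}\leq J/20.
\]
By Markov's inequality, the event
\[
E=\{\med(V)\leq\Rhat(f)\}\cap\{K+d(S\mathbf{a},A)\leq J\}
\]
has probability at least $1/4-1/20=1/5$.

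Let $\mathcal{H}$ be generated by the original labels, the sample and the seed. Applying (\ref{eqn:hit}) on $E$, with $\mathbf{b}$ a point of $A$ nearest to $S\mathbf{a}$, gives
\[
\PP\{\Rhat(g')\leq\Rhat(f)\mid\mathcal{H}\}\geq\gamma\,\PP(E\mid\mathcal{H}).
\]
Since $\PP(E)\geq1/5$, we have $\PP(E\mid\mathcal{H})\geq1/10$ with probability at least $1/9$. Now draw $M-1\geq50/\gamma$ rivals from the same $g$, with independent redrawing. They are i.i.d.\ given $\mathcal{H}$, so
\begin{equation}\label{eqn:many}
\PP\{\text{some rival }g'\text{ has }\Rhat(g')\leq\Rhat(f)\}\geq\frac{1-e^{-5}}{9}>\frac{1}{10}.
\end{equation}

\smallskip\noindent\emph{Step 7: fixing the problem.}
Let $\FF$ consist of $f$ and its rivals. On the events in (\ref{eqn:one}) and (\ref{eqn:many}), some rival minimizes $\Rhat$ over $\FF$. Neither bound depends on $N$.

As $N\to\infty$, the inputs fall in distinct cells with probability tending to one. Since $J/n\leq1/4$, the probability that every rival has at most half of its cells redrawn also tends to one. In that case every rival has excess risk at least $1/(2m^{2})$. For large $N$, the probability that some minimizer has at least this excess risk therefore exceeds $\gamma/(3m)$ in the first part, and $1/10$ in the second.

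Given the labels and the rivals, the sample is i.i.d.\ and A0--A2 hold. Some realization of the labels and rivals thus has the same lower bound on its failure probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u=k/(n\log(en/k))\leq1$, so that $\Psi_{n}(k)=u^{\nu}$. In both cases $\log(M/\delta)\leq2k$, and the claim about Algorithm~\ref{algo} follows from Lemma~\ref{lem:grad}.

For the upper bounds, take $\tau=u^{-1/(2p-1)}$ in Lemma~\ref{lem:trunc}. Since $\tau\geq(n/k)^{1/(2p-1)}$, we have $\log(1+5\tau/8)\geq c\log(en/k)$. The two terms of the bound are then at most $16u^{\nu}$ and $C\tau u=Cu^{\nu}$.

For the lower bounds, take $J=\lfloor c_{0}nu\rfloor$, where $c_{0}\leq1/4$ is chosen below. For large $n$, we have $J\geq\max\{1,c_{0}nu/2\}$. Let $m$ be the smallest even integer that is at least $\max\{4^{p-1},(40n/J)^{\nu/2}\}$. Then
\[
nq\leq J/40,\qquad m\leq C_{1}(n/J)^{\nu/2},\qquad \log(60m/\gamma)\leq C_{2}J\log(n/J),
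\]
where $C_{1}$ and $C_{2}$ depend only on $p$.

The function $t\mapsto t\log(n/t)$ increases on $(0,n/4]$, and $\log(1/u)\leq2\log(en/k)$. Hence
\[
J\log(n/J)\leq c_{0}\,(2+\log(1/c_{0}))\,k.
\]
Choose $c_{0}$ small enough that $60m/\gamma\leq e^{k}$. This verifies the condition on $\delta$ in the first part of Lemma~\ref{lem:hard}, and the condition on $M$ in the second. Also $1/(2m^{2})\geq cu^{\nu}$. It remains to check the conditions on $J$.

If $k\geq C\log^{2}n$ with $C$ large, then $J\geq\log n\geq\log(2m)$ for large $n$. Thus $(enq/J)^{J}\leq e^{-J}\leq1/(2m)$, as the first part requires.

If $k\geq n^{1/3}$, then $J\geq cn^{1/3}/\log n$ and $m\leq Cn^{\nu/3}\log n$. Since $\nu<1$, we have $J\geq40m$ for large $n$. Then $nh=nqm\leq(J/40)^{2}$, so $20(nq+\sqrt{nh})\leq J$, as the second part requires.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
We prove the lower bound first.

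\smallskip\noindent\emph{The loss.}
The data $z$ is an angle. Put $\kappa=1/(2n^{2})$. Let $\beta\geq0$ be a smooth function on the circle with average value one, supported in $[-\pi\kappa,\pi\kappa]$, with $\beta\leq2/\kappa$ and $|\beta'|\leq C/\kappa^{2}$. Let $\Theta$ be the periodic function with $\Theta(0)=0$ and $\Theta'=1-\beta$. Let $\chi$ be a fixed smooth function supported in $[1/2,2]$ and equal to one near $1$. Define
\[
\phi(w;z)=r\,\chi(\|w\|)\,\Theta(\arg w-z),\qquad r=c_{1}\kappa^{2}.
\]
The Hessian of $\phi$ has norm at most $Cr/\kappa^{2}$, so (\ref{eqn:smooth}) holds for a small absolute constant $c_{1}\leq1$.

\smallskip\noindent\emph{The distributions.}
Let $B=\lceil8\pi/r\rceil\leq Cn^{4}$, $\alpha=2\pi/B\leq r/4$ and $\lambda=2B\delta$. The assumption on $\delta$ ensures $\lambda\leq1/2$. For $t$ modulo $B$, let $e_{t}$ be the unit vector at angle $t\alpha$, and let $e_{t}^{\perp}$ be its rotation by $\pi/2$.

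Call the arc of half-width $\pi\kappa$ around $t\alpha$ the $t$th \emph{window}. Let $\mu_{t}$ have density $\lambda$ on this window and $(1-\lambda\kappa)/(1-\kappa)\geq1$ elsewhere, relative to the uniform law. We have
\[
\nabla\ell(e_{t};z)=e_{t}+r\,(1-\beta(t\alpha-z))\,e_{t}^{\perp},
\]
whose mean under $\mu_{t}$ is $b_{t}=e_{t}+r(1-\lambda)e_{t}^{\perp}$. So under $\mu_{t}$,
\begin{equation}\label{eqn:var}
w^{\ast}_{b_{t}}=e_{t},\qquad 0<\sigma_{b_{t}}^{2}\leq2r^{2}\lambda/\kappa.
\end{equation}

\smallskip\noindent\emph{The cycle.}
Fix any sample and seed, and write $\widehat{w}_{b_{t}}=e_{t}+\xi_{t}$. By optimality,
\[
\langle b_{t},\widehat{w}_{b_{t+1}}-\widehat{w}_{b_{t}}\rangle\leq\Rhat(\widehat{w}_{b_{t+1}})-\Rhat(\widehat{w}_{b_{t}}).
\]
Summing around the circle gives the usual cyclic monotonicity inequality, which here reads
\[
\sum_{t}\langle b_{t},e_{t+1}-e_{t}\rangle+\sum_{t}\langle b_{t-1}-b_{t},\xi_{t}\rangle\leq0.
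\]
Each term of the first sum equals $\cos\alpha-1+r(1-\lambda)\sin\alpha$, which is at least $r\alpha/4-\alpha^{2}/2\geq r\alpha/8$. Also $\|b_{t-1}-b_{t}\|\leq2\alpha$. Consequently $\|\xi_{t}\|\geq r/16$ for some $t$.

\smallskip\noindent\emph{Change of measure.}
Draw the sample from the uniform law. With probability at least $1-n^{2}\kappa=1/2$, no two observations are within angle $2\pi\kappa$ of each other, and so every window contains at most one. Hence for some fixed $t$, with probability at least $1/(2B)$, the $t$th window contains at most one observation and $\|\xi_{t}\|\geq r/16$.

On this event, the density of $\mu_{t}^{n}$ relative to the uniform law is at least $\lambda$. Its probability under $\mu_{t}^{n}$ is therefore at least $\lambda/(2B)=\delta$. By (\ref{eqn:var}),
\[
\left(\frac{r}{16}\right)^{2}\geq\frac{\kappa\,\sigma_{b_{t}}^{2}}{1024B\delta}\geq\frac{c\,\sigma_{b_{t}}^{2}}{n^{6}\delta},
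\]
which proves the first statement.

\smallskip\noindent\emph{Robust gradient descent.}
The median-of-means is translation-equivariant and monotone in each observation. Each coordinate of $\widehat{g}(w)-w$ is thus a $1/4$-Lipschitz function of $w$. The update map $w\mapsto w-\widehat{g}(w)+b$ therefore has Lipschitz constant at most $\sqrt{2}/4\leq1/2$, and
\[
\|w_{(t+1)}-w^{\ast}_{b}\|\leq\tfrac12\|w_{(t)}-w^{\ast}_{b}\|+\|\widehat{g}(w^{\ast}_{b})-b\|.
\]
The point $w^{\ast}_{b}$ is not random, and $\nabla R(w^{\ast}_{b})=b$. Applying the median-of-means bound to both coordinates, the last term is at most $C\sigma_{b}\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$. Unfolding the recursion proves the second statement.
\end{proof}

\end{document}
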